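\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\noindent {\bf Proof:\ \ }}
\newcommand{\proofof}[1]{\medskip\noindent {\bf Proof of Theorem #1:\ \ }}
\newcommand{\qed}{\mbox{$\Box$}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\Delta^{*}}

\begin{document}

\title{Random TETRAVEX has a phase that is hard\\ for stable algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In {\sc Tetravex}, the player receives $n^2$ unit tiles with a label on each side, and must arrange them, unrotated, in an $n$ by $n$ square so that touching sides agree. Takenaga and Walsh proved that the game is NP-complete \cite{tw}. They asked how to generate instances that really are hard, and whether the game has a phase transition. We give an answer for the obvious generator, which labels a board at random with $q$ labels and cuts it up. Suppose that
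\[ n/(\log n)^{1/10}\le q\le(1-\varepsilon)n/\sqrt e , \]
for instance $q=n/2$ or $q=n/1000$. The puzzle then has exponentially many solutions with high probability. We prove that these solutions have an overlap gap: any two are either very close or far apart. We deduce that no solution can be found, even approximately, by an algorithm whose sensitivity or polynomial degree is at most $n^2/\log^4n$. When $q\le n/\log^8n$, on the other hand, a greedy algorithm within both bounds finds an approximate solution. For these classes of algorithms, the approximate problem therefore turns from easy to hard at $q=n/(\log n)^{\Theta(1)}$.

The same generator has been studied under the name of random jigsaw puzzles \cite{mr}, mostly with regard to uniqueness. For $q\ge n^{1+\varepsilon}$ the solution is unique \cite{bfm,nps} and can be found in polynomial time \cite{bfm}. The labelled board is determined by its tiles when $q\ge Cn$, and is not when $q\le n/\sqrt e$ \cite{bbn}. Martinsson has similar results for tiles that may be rotated \cite{m2}, and lower bounds on the number of solutions \cite{m1}. The evidence for hardness comes from experiments \cite{abfm} and from the analysis of backtracking \cite{eem}. We know of no earlier result on the distances between solutions, or lower bound for a general class of algorithms.

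Overlap gaps as a barrier to algorithms are due to Gamarnik and Sudan \cite{gs}, following work on the shattering of solution sets \cite{aco}. They were applied to polynomials and circuits by Gamarnik, Jagannath and Wein \cite{gjw}. Huang and Sellke \cite{hs} showed how to drive the success probability in such results to zero. We follow this general plan, and we use the graph of alternating paths and cycles from \cite{bfm,nps}. The difficulty specific to {\sc Tetravex} is that the constraints of two solutions can be highly dependent. Moreover, the gap must hold for \emph{every} solution, including any that an algorithm has designed to contain movable parts.

We now fix terms. A \emph{random puzzle} is made by giving the $2n(n+1)$ edges of the board independent uniform labels from $\{1,\dots,q\}$, and listing the tiles in uniformly random order. The \emph{name} of a tile is its place in this list. A \emph{placement} puts one name in each cell. A \emph{fault} is an internal edge whose two sides disagree. A \emph{solution} is a placement with no faults, and a \emph{near solution} is one with at most $n^2/\log^2n$ faults. An \emph{adjacency} of a placement is a fact of the form ``$x$ is immediately left of $y$'' or ``$x$ is immediately above $y$''. The \emph{distance} between two placements is the number of adjacencies of the first that the second lacks. It is a metric, and is less than $2n^2$.

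\begin{theorem}
There is a constant $\kappa>0$ such that, if $n/(\log n)^{1/10}\le q\le n$, then with high probability no two near solutions of a random puzzle are at a distance between $n^2/(\log n)^{0.49}$ and $\kappa q^4/n^2$.
\end{theorem}

For $q=\Theta(n)$, every distance is thus $o(n^2)$ or $\Omega(n^2)$, however small the constant $q/n$ may be.

We consider three kinds of algorithm, all of which may use a random seed. The \emph{sensitivity} of an algorithm that outputs placements is the expected distance that its output moves when the label on one uniformly chosen edge of the generated board is redrawn. The order of the tiles and the seed are kept. This is a form of average sensitivity \cite{vy}, and it puts no limit on running time.

An algorithm \emph{of degree $D$} outputs a real vector $x$, with one coordinate for each possible adjacency and with $\E\|x\|^2=O(n^2)$. For each seed, each coordinate is a sum of arbitrary functions that depend on at most $D$ of the listed tiles each. The algorithm finds a placement if, with at most $n^2/\sqrt{\log n}$ exceptions, $x$ is at least $2/3$ on the adjacencies of that placement and at most $1/3$ elsewhere.

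Finally, a \emph{circuit} has NOT gates and unbounded fan-in AND and OR gates. It reads the labels in binary, and writes in binary the names of the right and lower neighbours of every tile.

\begin{theorem}
Fix $\varepsilon>0$, and let $n/(\log n)^{1/10}\le q\le(1-\varepsilon)n/\sqrt e$. Each of the following finds a near solution of a random puzzle with probability $o(1)$:
\begin{itemize}
\item[(a)] an algorithm of sensitivity at most $n^2/\log^4n$;
\item[(b)] an algorithm of degree at most $n^2/\log^4n$;
\item[(c)] when $q$ is a power of two, a circuit of fixed depth $k\ge2$ and size at most $\exp\big((n^2/\log^6n)^{1/(k-1)}\big)$.
\end{itemize}
\end{theorem}

Every algorithm that outputs placements has sensitivity below $2n^2$ and degree at most $n^2$. So (a) and (b) are within a polylogarithmic factor of the largest conceivable bounds. The lower limit on $q$ is also right, apart from the power of the logarithm.

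\begin{theorem}
If $2\le q\le n/\log^8n$, a polynomial time algorithm of sensitivity and degree $O(n^2/\log^5n)$ finds a near solution of a random puzzle with high probability.
\end{theorem}

The proofs of Theorems 1 and 2 have five components: a bound on the probability that given tiles are present, a schedule for revealing one solution from another, a count over the whole board, a count over just the tiles that were scrambled, and a count of solutions. Until we reach Theorem 3, we assume that $n/(\log n)^{1/10}\le q\le n$. We put
\[
N=n^2,\qquad d=\frac N{q^2}\in\big[1,(\log n)^{1/5}\big],\qquad
\Delta=\frac N{\sqrt{\log n}},\qquad \beta=\frac{N\log\log n}{\log n}.
\]
We write $\D$ for any quantity of absolute value at most $\Delta(\log\log n)^{O(1)}$. Note that $\beta\sqrt{\log n}=\D$, and that a set of $\D$ objects out of $O(N)$ can be named with $\D$ bits. The letter $C$ denotes absolute constants, not always the same. The \emph{head} of a tile is the pair formed by its left and top labels.

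We need to compare many related puzzles at once. Cut the board into $B$ rectangular \emph{blocks} with side lengths in $[L,2L)$, where $L=\lceil(\log n)^{3/2}\rceil$. Thus $B=\Theta(N/\log^3n)$. Take two randomly labelled boards, numbered 0 and 1, that agree on the $O(N/L)$ edges bounding the blocks and are otherwise independent. Their $2N$ tiles form the \emph{pool}. For $z\in\{0,1\}^B$, the \emph{hybrid} $z$ takes its $i$th block from board $z_i$. Each hybrid is a uniformly labelled board. An \emph{arrangement} fills the cells with any $N$ distinct tiles of the pool, with at most $N/\log^2n$ faults.

The first component says that the pool is not much more likely to contain given tiles than it would be to show them in given adjacent cells.

\begin{lemma}\label{contain}
There is an event $\mathcal E$ of probability $1-o(1)$ such that, for every multiset $U$ of $h$ labelled tiles with $1\le h\le 2N$,
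\[
\Pr(\mathcal E\text{ holds and the pool contains }U)\le e^{O(\Delta)}\left(\frac{C\lambda_h}{q^2}\right)^h,
\qquad \lambda_h=d+\log\frac{2N}h .
\]
\end{lemma}
\proof
Let $M_p$ be the number of tiles with head $p$ on one board. Let $\mathcal E$ be the event that, on each board, no label occurs more than $2N/q$ times as a left label or as a top label, and
\begin{equation}\label{heads}
\prod_p\ \prod_{\Lambda<j\le M_p}\frac j\Lambda\ \le\ \exp(Ne^{-\Lambda}+\Delta)
\quad\text{for all integers }\Lambda\in[8d,N].
\end{equation}
The heads on a board are independent and uniform, so the first condition holds with high probability by Chernoff's bound. The probability that $M_p=j_p$ for all $p$ in a given set is at most $\prod d^{j_p}/j_p!$. Hence the left side of (\ref{heads}) has expectation at most
\[
\Big(1+\frac{d^\Lambda}{\Lambda!}\sum_{i\ge1}(d/\Lambda)^i\Big)^{q^2}\le\exp(Ne^{-\Lambda}).
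\]
Markov's inequality now gives $\Pr(\mathcal E)=1-o(1)$.

Split $U$ between the two boards, in one of $2^h$ ways. We may assume that each part obeys the conditions defining $\mathcal E$, since they pass to sub-multisets. We count the ways to put one part, of size $u$, on its board with no disagreement between neighbours. Say that a tile has type 0, 1 or 2 according to how many of its left and upper neighbouring cells are occupied. Let $u_0,u_1,u_2$ count the three types.

Choose the tiles of type 0 and their cells, in at most $2^uN^{u_0}$ ways. Then visit the occupied cells in reading order, recording with two bits whether the right and lower neighbours are occupied. A tile of type 1 has one prescribed label, so there are at most $2N/q$ choices for it. A tile of type 2 is an unused tile with a prescribed head. Take $\Lambda=\lceil8\lambda_h\rceil$, so that $Ne^{-\Lambda}\le h$. By (\ref{heads}), the numbers of choices for the tiles of type 2 always have product at most $\Lambda^{u_2}e^{h+\Delta}$.

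The tiles prescribe the labels of $4u_0+3u_1+2u_2$ edges. Weighting each outcome by $1/q$ for every such edge, we get a total of at most $C^he^\Delta(\Lambda/q^2)^u$. Multiply the bounds for the two boards. Their common edges cost a further factor $q^{O(N/L)}=e^{O(\Delta)}$.
\qed

We work on $\mathcal E$ from now on. Call a set of $s\ge1$ tiles \emph{dense} if it carries at most $2s+1$ distinct labels. Let $r=\lfloor\log n/(100\log\log n)\rfloor$.

\begin{lemma}\label{dense}
With high probability, every family of disjoint dense sets in the pool, each of at most $r$ tiles, has $O(\Delta/\log n)$ members.
\end{lemma}
\proof
Give a dense list of $s\le r$ labelled tiles the weight $w=(q^{-2}\log n)^s$. There are at most $(2s+1)^{4s}q^{2s+1}$ such lists, so all the weights sum to at most $qr(\log n)^{5r}\le n^{1.1}$. Let $j=\lceil C'\Delta/\log n\rceil$. For $h\ge j$ we have $C\lambda_h\le\log n$. By Lemma \ref{contain}, the probability of finding $j$ disjoint dense sets is at most $e^{O(\Delta)}$ times the coefficient of $y^j$ in $\prod_w(1-yw)^{-1}$. Setting $y=\sqrt n$ bounds this coefficient by $n^{-j/2}\exp(2n^{1.6})$. It remains to take $C'$ large.
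\qed

The second component compares two arrangements $P$ and $P'$. A tile is \emph{shared} if it is in both, and \emph{private} if it is in just one. Let each arrangement have $t$ private tiles. Join two sides of tiles by a \emph{red link} if they face each other in $P$ and agree, and by a \emph{blue link} if they do so in $P'$. The links form alternating paths and cycles, and the label is constant along each of these. Cycles meet only shared tiles. Every end of a path is due to a private tile, a fault or the border. So, counting isolated sides as paths,
\begin{equation}\label{paths}
\text{the number of paths is at most }4t+O(N/\log^2n).
\end{equation}

A cycle with two sides is \emph{trivial}. It is an adjacency that both arrangements keep. Every other cycle has at least two red links. Trivial cycles join the shared tiles into \emph{pieces}, each of which is moved by a translation. A piece with one tile is \emph{loose}, and a larger piece is a \emph{slab}. Let $A$ be the number of loose tiles. The \emph{perimeter} of a slab is the number of its sides that are not in trivial cycles. A slab of $a$ tiles has perimeter at least $\max(6,4\sqrt a)$. Any red link between two tiles of the same slab belongs to a trivial cycle.

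The \emph{diagram} of the pair records the faults and the cells of private tiles in each arrangement, together with the bijection that takes the cell of each shared tile in $P$ to its cell in $P'$. It determines the paths and cycles, but says nothing about their labels.

Let $R$ be a union of pieces, and regard the other shared tiles as already revealed. A \emph{schedule} reveals the tiles of $R$ one at a time. If some cycle has exactly one unrevealed side, we may reveal the tile with that side by a \emph{forced} step. We then \emph{mark} the side, both at its cell in $P$ and at its cell in $P'$. All other steps, and the tiles they reveal, are \emph{free}. A cycle is \emph{completed} when its last side is revealed.

A schedule begins with an arbitrary, possibly empty, \emph{opening}, followed by forced steps for as long as there are any. These steps form phase 0. Each \emph{later phase} is one free step, followed again by forced steps for as long as there are any.

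\begin{lemma}\label{sched}
(a) Suppose we know the cells of the private tiles, the two cells of every shared tile outside $R$, and the marks. Then the bijection of the diagram is determined by its restriction to the free tiles.

(b) A later phase with tile set $Y$ completes at most $2|Y|$ cycles. If it completes more than $2(|Y|-1)$, then $Y$ is dense. We call such a phase \emph{bad}.
\end{lemma}
\proof
(a) Take a marked side in $P$ whose cell in $P'$ is not yet known. Follow red and blue links alternately, starting with red, for as long as we pass through tiles whose two cells are known. Suppose we arrive at a marked side in $P'$. A cycle has at most one marked side, so this is the side we started from, and we have found the missing cell. The walk does succeed for the unknown tile that comes first in the schedule. Repeating it therefore recovers the bijection.

(b) When the phase begins, no cycle has exactly one unrevealed side. So each of the $c_Y$ cycles that it completes has at least two of the $4|Y|$ sides of $Y$. Hence $c_Y\le2|Y|$, and $Y$ carries at most $c_Y+(4|Y|-2c_Y)$ distinct labels. This is at most $2|Y|+1$ if $c_Y\ge2|Y|-1$.
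\qed

Part (b) is the heart of the argument. Each cycle saves one constraint, which is worth a factor $q$. Each forced step saves one choice of tile, which is worth about $q^2$. Outside the bad phases, the forced steps pay for the cycles.

The third component shows that slabs have little perimeter, and that few cycles are nontrivial.

\begin{lemma}\label{global}
With high probability, for every pair of arrangements, the slabs have total perimeter $O(\beta)$ and there are at most $\D$ nontrivial cycles.
\end{lemma}
\proof
Let $R$ consist of all $N-t$ shared tiles. Consider the pairs with $c$ cycles that have a schedule with $f$ free steps. By Lemma \ref{sched}(a), they have at most $e^{O(N)}f!\le e^{O(N)}(dq^2)^f$ diagrams. By (\ref{paths}), each diagram can be labelled in at most $q^{c+4t}e^{O(N)}$ ways. A labelled diagram lists $N+t$ tiles, and by Lemma \ref{contain} these are in the pool with probability at most $e^{O(N)}(Cd/q^2)^{N+t}$. The product of these bounds is $(2d)^{O(N)}q^{c-2(N-t-f)}$. Sum over the polynomially many values of $c$, $f$ and $t$. With high probability, every schedule of every pair satisfies
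\begin{equation}\label{lower}
c\ge2(N-t-f)-O(\beta).
\end{equation}

Call a side \emph{early} unless it is one of the last two sides revealed in some cycle. Suppose the opening has $f_0$ free steps and reveals $e_0$ early sides, and call $g=e_0/2-2f_0$ its \emph{gain}. If $Y_0$ is the tile set of phase 0, that phase completes at most
\[ (4|Y_0|-e_0)/2=2(|Y_0|-f_0)-g \]
cycles. By Lemma \ref{dense}, there are at most $N/r+O(\Delta/\log n)=O(\beta)$ bad phases. Adding over all phases gives $c\le2(N-t-f)-g+O(\beta)$. Comparing this with (\ref{lower}), we see that \emph{every opening has gain $O(\beta)$}. We apply this to two openings.

First, the slabs and the red links between them form a planar graph, which can be coloured with six colours. So we can choose slabs with at least a sixth of the total perimeter and with no red link between any two of them. Open by revealing these slabs, each with one free step and then through its trivial cycles. Every red link of a nontrivial cycle still has an unrevealed end, so the cycle has at least two unrevealed sides. All perimeter sides of the chosen slabs are therefore early. A slab of perimeter $p$ adds $p/2-2\ge p/6$ to the gain. Hence the total perimeter is $O(\beta)$. In particular, only $O(\beta)$ nontrivial cycles meet slabs.

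Next, call a cycle of loose tiles \emph{clean} if its sides belong to distinct tiles, and the only red links between these tiles are its own. A cycle of loose tiles that is not clean contains two red links that lie on the same cell or on adjacent cells of $P$. Different cycles give disjoint pairs of nearby edges with equal labels. There are at most $e^{O(N)}q^{2N-j}$ labelled arrangements with $j$ such disjoint pairs. So Lemma \ref{contain} shows that, with high probability, $j=O(\beta)$ in every arrangement.

Finally, let $\ell=\sqrt{\log n}$ and consider the clean cycles with at most $\ell$ sides. Say that two of them conflict if they share a tile, or have tiles joined by a red link. Each conflicts with at most $20\ell$ others, so we can choose an $\Omega(1/\ell)$ fraction of them without conflicts. Open by revealing the tiles of each chosen cycle, the last by a forced step and the others by free steps. Every other cycle that meets these tiles is nontrivial, and has an unrevealed end on each of its red links. So a chosen cycle with $s$ sides supplies $4s-2$ early sides for $s-1$ free steps, and adds 1 to the gain. Hence there are $O(\ell\beta)$ clean cycles with at most $\ell$ sides. At most $8N/\ell$ cycles are longer. Both numbers are $\D$.
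\qed

The fourth component discards the slabs, whose tiles would swamp the count. We first record how cheaply a pair can now be described.

\begin{lemma}\label{describe}
With high probability, every pair of arrangements has a set $H$ of shared tiles and an integer $f\le|H|$ with the following properties.
\begin{itemize}
\item[(i)] $f=A+\D$ and $|H|=A+\D$.
\item[(ii)] At most $2(|H|-f)+\D/\log n$ cycles meet $H$.
\item[(iii)] The diagram and $H$ are determined by three items. The first is a string of $\D$ bits, which in particular gives the cells covered by slabs in $P$ and in $P'$. The second is the choice of the private cells among the $A+t$ remaining cells of each arrangement. The third is a bijection between two sets of $f$ cells, these sets being determined by the first two items.
\end{itemize}
\end{lemma}
\proof
Call a slab \emph{large} if its perimeter exceeds $\sqrt{\log n}$. By Lemma \ref{global}, there are $O(\beta/\sqrt{\log n})$ large slabs, and the other slabs contain $O(\beta\sqrt{\log n})=\D$ tiles. Let $R$ consist of all shared tiles outside the large slabs, and take a schedule with an empty opening. Let $f$ be its number of free steps, and let $H$ be the set of tiles in its later phases. Only $\D$ cycles meet $R$, and each forces at most one step. So there are $\D$ forced steps, which gives (i).

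For (iii), list the faults, the perimeter sides of the slabs in both arrangements, the translation of each large slab, the marks, and the tiles of phase 0. Each list takes $\D$ bits. Now apply Lemma \ref{sched}(a).

For (ii), every cycle that meets $H$ is completed in a later phase. By Lemma \ref{sched}(b), it is enough to show that there are $\D/\log n$ bad phases. Lemma \ref{dense} deals with those of at most $r$ tiles. A phase is a union of pieces, so a longer one contains either $r/2$ tiles in slabs or $r/2$ loose tiles. In the first case its slabs have perimeter at least $\sqrt r$, which can happen $O(\beta/\sqrt r)$ times. For the second case, recall that a bad phase $Y$ completes at least $2|Y|-1$ cycles, with at least two sides of $Y$ in each. This accounts for all but two sides of $Y$. The sides of loose tiles are never in trivial cycles, so $Y$ completes at least $r-1$ nontrivial cycles. This can happen $\D/r$ times. Both bounds are $\D/\log n$.
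\qed

\begin{lemma}\label{local}
With high probability, every pair of arrangements with $f\ge\Delta$ satisfies
\[
f\log\frac{q^2}{C\lambda f}\ \le\ 2t\log(C\lambda)+\D,\qquad\text{where }\lambda=d+\log\frac{2N}f .
\]
\end{lemma}
\proof
Fix $f$, $t$ and $|H|$. By Lemma \ref{describe}, there are at most $e^{\D}4^{f+t}f^f$ choices of the diagram and of $H$. We label only the tiles of $H$ and the private tiles. By (\ref{paths}) and Lemma \ref{describe}(ii), this can be done in at most $e^{\D}q^{2(|H|-f)+4t}$ ways. By Lemma \ref{contain}, the pool contains the resulting tiles with probability at most $e^{O(\Delta)}(C\lambda/q^2)^{|H|+2t}$. Since $|H|=f+\D$ and $\log\lambda=O(\log\log n)$, the product is at most
\[ e^{\D}\left(\frac{C\lambda f}{q^2}\right)^f(C\lambda)^{2t}. \]
With high probability, no triple $(f,t,|H|)$ occurs for which this bound is below $e^{-\Delta}$.
\qed

We list the tiles of all hybrids in the same random order, so that a name refers to a cell of the generated board. A near solution of a hybrid is then an arrangement. For two near solutions of any two hybrids,
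\begin{equation}\label{dist}
|{\rm dist}(P,P')-2A|\le4t+\D .
\end{equation}
Indeed, an adjacency of $P$ that is missing from $P'$ involves a loose tile, a private tile or a perimeter side of a slab. Conversely, an adjacency of $P$ at a loose tile is missing from $P'$ unless it is a fault or involves a private tile.

\proofof{1}
Take two near solutions of hybrid 0, so that $t=0$. Suppose their distance is at most $\kappa q^4/n^2=\kappa N/d^2$. Since $N/d^2\ge N/(\log n)^{0.4}$, we get $f\le\kappa N/d^2$ from (\ref{dist}) and Lemma \ref{describe}(i). If $f\ge\Delta$ and $\kappa$ is small enough, then
\[
\frac{C\lambda f}{q^2}=Cd\,\frac fN\Big(d+\log\frac{2N}f\Big)\le\frac{C\kappa}d\Big(d+\log\frac{2d^2}\kappa\Big)\le\frac1e .
\]
Lemma \ref{local} then gives $f=\D$, which also holds if $f<\Delta$. So the distance is $\D$, and this is less than $N/(\log n)^{0.49}$ for large $n$.
\qed

The fifth component is needed because the generated board itself changes very little when a few labels are redrawn. We must show that an algorithm cannot follow it, or even a small part of it. From here on, $q\le(1-\varepsilon)n/\sqrt e$, so that $d\ge e/(1-\varepsilon)^2$. Put
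\[ \mu=(\log n)^{-0.42},\qquad\tau=(\log n)^{-0.45}, \]
and note that $\D=o(\tau N)$.

\begin{lemma}\label{guess}
Fix a hybrid, and a set $J$ of blocks with $t=\Theta(\tau N)$ cells in all. Let $\mathcal F$ assign to each list of tiles a family of at most $d^te^{-t/2}$ sets of names. The probability that the conclusion of Lemma \ref{describe} holds, and that the set of names that came from $J$ belongs to the family assigned to the puzzle, is at most $3e^{-\Delta}$.
\end{lemma}
\proof
Let $Z$ be the number of solutions. There are $q^{2N+2n}N!$ equally likely choices of a board and an order, and a list with $Z$ solutions arises from exactly $Z$ of them. So, given the list, the generating placement is a uniformly random solution. As there are at most $q^{4N}$ lists, we have, as in \cite{bbn,m2},
\begin{equation}\label{many}
\Pr(Z<z)\le e^{-\Delta},\qquad z=N!\,q^{-2N}e^{-\Delta}\ge(d/e)^Ne^{-\Delta}.
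\end{equation}

Let $Z_J$ count the solutions that put the same set of names in $J$ as the generating placement does. Compare such a solution with the generating placement. There are no faults or private tiles, and there are $4n$ paths. If the diagram has $c$ cycles, it gives a solution with probability at most $q^{c-2N+2n}$.

We count only diagrams that have a description as in Lemma \ref{describe}. Each cycle that avoids $H$ has at least two sides outside $H$, so $c\le2(N-f)+\D/\log n$. The probability above is therefore at most $e^{\D}q^{-2f}$. The bijection in the description respects $J$, so there are $f_1!\,f_2!$ choices for it, where $f_1+f_2=f$, $f_1\le t$ and $f_2\le N-t$. Now $f_1!\,q^{-2f_1}\le1$ because $t\le q^2$, and $j!\,q^{-2j}$ is log-convex in $j$. By Markov's inequality, except with probability $e^{-\Delta}$, the conclusion of Lemma \ref{describe} implies
\[ Z_J\le z_J:=e^{\D}\max\big(1,\ (N-t)!\,q^{-2(N-t)}\big). \]
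We have $z_J/z\le d^{-t}e^{o(t)}$. For the second term in the maximum, this is because $q^{2t}(N-t)!/N!\le(q^2/(N-t))^t$. For the first, it is because $(d/e)^N=e^{\Omega(N)}$ while $t\log d=o(N)$.

Condition on a list with $Z\ge z$. For each set in its family, the probability that this set came from $J$ and that $Z_J\le z_J$ is at most $z_J/z$. The sum over the family is at most $e^{-t/2+o(t)}\le e^{-\Delta}$.
\qed

\proofof{2}
Fix an algorithm. For the moment we assume nothing about it, except that for each seed and puzzle it outputs a placement or fails. Run it on all the hybrids with the same seed. Call an edge of the cube $\{0,1\}^B$ \emph{smooth} if the outputs at its ends are both near solutions and are at distance at most $\mu N$. Let $m=\lceil\tau B\rceil$. We claim that, with high probability, at most $m2^B$ edges are smooth.

If there are more, the smooth edges contain a subgraph of minimum degree greater than $m$. In this subgraph we can walk for $m$ steps, changing a new coordinate at each step. Let $P_0,\dots,P_m$ be the outputs along the walk. We show by induction that ${\rm dist}(P_0,P_i)\le\mu N$.

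The inductive hypothesis and smoothness give ${\rm dist}(P_0,P_i)\le2\mu N$. The pair $(P_0,P_i)$ has $t=O(\tau N)$, so $f\le2\mu N$ by (\ref{dist}). If $f\ge\Delta$, then $\lambda\le d+\log\log n$ and
\[ C\lambda f/q^2\le2C\lambda d\mu\le(\log n)^{-0.01}. \]
Whether or not $f\ge\Delta$, Lemma \ref{local} therefore gives
\begin{equation}\label{K}
A\le Kt+\D,\qquad K=\frac{200\log\big(C(d+\log\log n)\big)}{\log\log n}\le41 .
\end{equation}
By (\ref{dist}), the distance is $O(\tau N)$, which is less than $\mu N$. This completes the induction.

Now consider the pair $(P_0,P_m)$. Let $J$ be the set of $m$ blocks that were changed, which has $t=\Theta(\tau N)$ cells. The names that came from $J$ are those of the private tiles. So they lie in the cells of $P_0$ that are not covered by slabs. By (\ref{K}) there are at most $(1+K)t+\D$ such cells, and by Lemma \ref{describe} there are only $e^{\D}$ possibilities for the set of these cells. Since $P_0$ is a function of the puzzle and the seed, the set of names that came from $J$ belongs to a family that depends only on the puzzle, the seed and $t$. This family has size at most
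\[
e^{\D}\binom{\lfloor(1+K)t+\D\rfloor}{t}\le e^{(\phi(K)+o(1))t},\qquad
\phi(K)=\log(1+K)+K\log(1+1/K).
\]
If $d\ge e^6$, then $\phi(K)<5\le\log d-1$. If $d<e^6$, then $K=o(1)$ and $\phi(K)=o(1)$, while $\log d\ge1$. In both cases the family has at most $d^te^{-t/2}$ members. Apply Lemma \ref{guess} to each of the at most $4^B$ choices of the starting hybrid and of $J$. As $B=o(\Delta)$, with high probability no such walk exists. This proves the claim.

The cube has $B2^{B-1}$ edges, so a uniformly random edge is smooth with probability $o(1)$. The ends of this edge are a random puzzle and a copy of it in which the labels inside one random block have been redrawn. Given everything except the labels inside that block, the two puzzles are independent and identically distributed. So if the algorithm finds a near solution with probability $p$, it does so at both ends with probability at least $p^2$. Hence
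\begin{equation}\label{final}
p^2\le o(1)+\Pr(\text{both outputs are near solutions, at distance more than }\mu N).
\end{equation}
It remains to bound the last probability for each kind of algorithm.

(a) Redraw the labels in the block one at a time. If the sensitivity is $s$, the expected distance between the two outputs is at most $2n(n+1)s/B=O(s\log^3n)$. For $s\le N/\log^4n$ this is $o(\mu N)$, and Markov's inequality applies.

(b) Let the output be the first near solution, in some fixed order, that the vector $x$ finds. Fix the order of the tiles, the seed and the labels on the edges bounding the blocks. Each tile then depends on just one block, and the blocks are independent. So the Efron--Stein decomposition of $x$ over the blocks has only terms of order at most $D$. If $x^{(i)}$ is the vector after block $i$ is redrawn, it follows that
\[ \frac1B\sum_i\E\|x-x^{(i)}\|^2\le\frac{2D}B\,\E\|x\|^2=O(D\log^3n)=o(\mu N). \]
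When both vectors find near solutions, these are at distance at most $9\|x-x^{(i)}\|^2+2\Delta$. Markov's inequality applies again.

(c) Boppana \cite{bop} proved that a Boolean function with a circuit of depth $k$ and size $S$ has total influence $O(\log S)^{k-1}$ under the uniform distribution. For a fixed order of the tiles, each of the $O(N\log n)$ output bits is such a function of the bits of the board. Redrawing one random label thus changes $O(\log n)\cdot O(\log S)^{k-1}=O(N/\log^5n)$ output bits on average. The distance between two placements is at most the number of bits in which their descriptions differ. Now argue as in (a).

In each case (\ref{final}) gives $p=o(1)$.
\qed

\proofof{3}
Here $d=N/q^2\ge\log^{16}n$. Split the names into $G=\lceil\log^5n\rceil$ groups of nearly equal size. Give each group a run of cells that are consecutive in reading order, and fill each run without looking at the other groups. Changing a label affects at most two groups, and each adjacency depends on at most two groups. So the sensitivity and the degree are $O(N/G)$.

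In a group of size $m$, set aside the last $\lceil\gamma m\rceil$ names as spares, where $\gamma=(\log n)^{-5/2}$. Visit the first $m'=m-\lceil\gamma m\rceil$ cells of the run in order. If the left and upper neighbours of a cell lie in the run, they demand a head, and we place the first unused tile with that head that is not a spare. If there is no such tile, or no demand, we place a spare and call this a \emph{miss}. When these $m'$ cells are filled, or the spares run out, we place the remaining tiles arbitrarily.

Call a tile \emph{exceptional} if its right or lower neighbour on the generated board is in the same group. We expect $O(m/G)$ exceptional tiles. Condition on the order of the tiles, on all heads in the group, and on all labels of exceptional tiles. The right and bottom labels of the other tiles are still independent and uniform, and the algorithm consults each of them only once. So the demands made by two neighbours that are not exceptional are independent and uniform, and there are at most $m'$ of them. The heads of the $m'$ tiles that are not spares are also independent and uniform. For each of the $q^2$ heads, the expected excess of these demands over the supply is at most $\sqrt{2m/q^2}$. The expected number of misses is therefore
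\[ O(n+m/G+q\sqrt m)=O(m/\log^5n). \]
The spares thus run out with probability $O(\gamma)$. If they do not, the cells of the run have $O(\gamma m)$ faults on their left and top edges. Hence the expected number of faults on the board is $O(\gamma N)=o(N/\log^2n)$, and Markov's inequality finishes the proof.
\qed

We end with a few remarks. In the range of Theorem 2, the solutions shatter. By Theorem 1, being within distance $N/(\log n)^{0.49}$ is an equivalence relation on them, and each class has only $e^{\D}$ members. To see this, fix a solution $P$. A nearby solution splits $P$ into $\D$ pieces, which can be named with $\D$ bits. Lay these pieces out in reading order. Away from the top row and left column, the first tile of each piece has a prescribed head, so (\ref{heads}) with $\Lambda=\lceil8d+\log\log n\rceil$ leaves $e^{\D}$ outcomes. By (\ref{many}), there are thus at least $(d/e)^Ne^{-\D}$ classes, at mutual distance at least $\kappa q^4/n^2$.

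Theorem 2 is unconditional, but it concerns restricted classes of algorithms. It does not rule out every polynomial time algorithm, and a proof of that would separate P from NP. We have not found the exact power of $\log n$ at which the gap appears, since Theorems 2 and 3 only place it between $1/10$ and $8$. Finally, Lemma \ref{guess} needs the puzzle to have many solutions, so Theorem 2 says nothing about $q>n/\sqrt e$. It would be interesting to know whether puzzles with $n/\sqrt e<q<n$, which still have the overlap gap of Theorem 1, are hard for polynomials of nearly linear degree in the number of tiles.

\end{document}
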